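\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\MDL}{\mathrm{MDL}}

\title{\bf A Short Consistency Proof for Change Point Detection in Pairwise Comparison Data with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Han and Lee (2024): in the piecewise stationary covariate-assisted ranking estimation (PS-CARE) model, the minimum description length (MDL) criterion consistently estimates the number and locations of the change points. The proof compares every candidate model with the truth through a single inequality, which rules out spurious, missing and misplaced change points. Its only probabilistic input is Hoeffding's maximal inequality for win counts. No Taylor expansion, compactness argument or asymptotic theory for the maximum likelihood estimator is needed. The argument also uses fewer assumptions, and it locates each change point to within $O(\log\log T)$ of the $T$ comparisons.
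\end{abstract}

\section{Introduction}
\label{sec:intro}

Rankings of teams, products and candidates are often inferred from contests between two items at a time. The standard tool is the Bradley-Terry-Luce (BTL) model \citep{bradley,luce}, in which the log-odds of a win is a difference of two scores. The covariate-assisted ranking estimation (CARE) model of \citet{fan} lets these scores depend on observed features of the items.

When the contests take place over time, the scores may jump. \citet{li} studied such change points for the BTL model. \citet{han} added covariates through their PS-CARE model and fitted it with an MDL criterion. Their main theorem asserts that the estimated number and locations of the change points are consistent.

Their proof, the only earlier one that we know of, follows the general scheme of \citet{davisyau} and has eleven lemmas. It establishes uniform laws of large numbers for the likelihood and two of its derivatives, drawing on the estimation theory of \citet{fan}. It then obtains, in turn, consistency of the locations, a rate for the locations and a rate for the scores. A Taylor expansion finally excludes extra change points.

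That last step is the real difficulty. A union bound over all segmentations limits the likelihood gained by overfitting to a model-dependent multiple of $\log T$, where $T$ is the sample size. This is not enough, because MDL charges a prescribed multiple of $\log T$ per change point. Several related results use a heavier penalty instead. \citet{li} and, for squared error loss, \citet{ding} recover the number of change points with a sufficiently large logarithmic penalty. \citet{do} use a penalty of order $(\log T)^{\gamma}$, $\gamma>1$, for piecewise linear signals.

This paper treats the MDL penalty as it stands, with no preliminary consistency result or rate. Cut the time axis at both the true and the candidate change points. Each piece either has a true change point as an endpoint, or is a whole candidate segment and therefore long. Either way, its squared standardized win counts are $O(\log\log T)$. Completing a square turns this into
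\[
\text{log-likelihood gain over the truth}\;\le\;C\log\log T-c\,(\text{total squared error})
\]
for all candidates at once, and the theorem is read off from this inequality.

The ingredients are classical, and the contribution is the way they are combined. Superimposing two segmentations is a standard device in least squares change point theory \citep{yao,lavielle}, where iterated logarithm bounds near the true change points also appear \citep[e.g.,][]{tickle}. Passing to square roots of likelihood ratios is standard in Hellinger theory \citep{geer}. Bounding a log-likelihood ratio by a squared standardized sum, and hence by a multiple of $\log\log T$, is an idea from order estimation; see \citet{hannan}, \citet{gassiat} and especially \citet{gvh}. Deducing location errors from a global error bound is also familiar, and \citet{do} is a recent example.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:mdl} states the criterion and the theorem. Section~\ref{sec:conclusion} comments on the scope of the argument. The complete proof is in the appendix.

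\section{Model Formulation}
\label{sec:model}

This section restates the model of \citet{han}, recording each comparison by its winner and loser.

\subsection{The CARE Model}

There are $n\ge2$ items, and item $i$ has a covariate vector $\boldsymbol{z}_i\in\mathbb{R}^d$. Let $\bZ$ be the matrix with rows $\boldsymbol{z}_i^\top$, and put $\bW=[\boldsymbol{1},\bZ]$. The parameter $\bxi=(\ba,\bb)$ ranges over
\[
\Theta_n=\{(\ba,\bb)\in\mathbb{R}^n\times\mathbb{R}^d:\ \bW^\top\ba=\boldsymbol{0}\}.
\]
Under $\bxi$, item $i$ beats item $j$ with probability
\[
f_{\bxi}(i,j)=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}},
\qquad\text{where }\theta_i=\alpha_i+\boldsymbol{z}_i^\top\bb .
\]
The pairs that can be compared are the edges of a graph $\mathcal{G}$ on the items. Let $\X$ be the set of ordered pairs $(i,j)$ for which $\{i,j\}$ is an edge. We treat $f_{\bxi}$ as a vector in $\mathbb{R}^{\X}$, with the Euclidean norm and inner product. Square roots and ratios of vectors are taken coordinatewise.

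\subsection{Piecewise Stationary CARE Model}

A PS-CARE model $\F$ consists of a number $K\ge0$ of change points, their relative locations $\bl=(\lambda_1,\dots,\lambda_K)$, and parameters $\bxi_1,\dots,\bxi_{K+1}\in\Theta_n$. Here $0=\lambda_0<\lambda_1<\dots<\lambda_{K+1}=1$. With $\tau_k=\lfloor\lambda_kT\rfloor$, the winning probabilities at time $t$ are
\[
f_t=f_{\bxi_k}\qquad\text{for }\tau_{k-1}<t\le\tau_k .
\]
The true model is $\F_0$, and its components are written $K_0$, $\lambda_k^0$, $\tau_k^0$, $\bxi_k^0$ and $f_t^0$. Its change points are genuine: $\bxi_k^0\ne\bxi_{k+1}^0$ for $1\le k\le K_0$.

At each time $t=1,\dots,T$, independently of all other times, an edge $\{i,j\}$ is drawn with probability $\pi_t(i,j)=\pi_t(j,i)$ and its two items are compared. The observations $X_t=(\text{winner},\text{loser})$ are thus independent, with
\[
P(X_t=x)=p_t(x):=\pi_t(x)f_t^0(x),\qquad x\in\X .
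\]
Given the selected edges, the log-likelihood of $\F$ is
\[
L_T(\F)=\sum_{t=1}^T\log f_t(X_t).
\]
This is the logistic log-likelihood of \citet{han}. Indeed, if $y_t$ indicates that $i$ beats $j$ at time $t$, the $t$-th term equals $y_t(\theta_i-\theta_j)-\log(1+e^{\theta_i-\theta_j})$.

\section{Change Point Detection using MDL}
\label{sec:mdl}

\subsection{The MDL Criterion}

The code length derived by \citet{han} is
\begin{equation}
\label{eq:mdl}
\begin{split}
\MDL(\F)={}&\log(K+1)+(K+1)\log T\\
&+\frac{n+d-1}{2}\sum_{k=1}^{K+1}\log(\tau_k-\tau_{k-1})-(\log_2e)\,L_T(\F).
\end{split}
\end{equation}
Like \citet{davis}, they restrict the search to well separated change points. Fix $\epsilon_\lambda$ with $0<\epsilon_\lambda<\min_k(\lambda_k^0-\lambda_{k-1}^0)$, and put $M=\lceil1/\epsilon_\lambda\rceil+1$. Call $\F$ \emph{admissible} if $K\le M$ and $\lambda_k-\lambda_{k-1}\ge\epsilon_\lambda$ for $1\le k\le K+1$. In particular, $\F_0$ is admissible.

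Their estimator minimizes (\ref{eq:mdl}) over the admissible models. Because $\Theta_n$ is unbounded, the infimum need not be attained in every sample. We therefore let $\hat\F$, with components $\hat K$, $\hat\bl$ and $\hat\tau_k$, be any admissible model whose code length is within $1$ of the infimum. This includes every exact minimizer.

\subsection{Theoretical Properties}

As in \citet{han}, $T\to\infty$ while the items, the graph, $\epsilon_\lambda$ and the true values $K_0$, $\lambda_k^0$ and $\bxi_k^0$ stay fixed. We use two conditions, both of which hold in their setting.

\begin{assumption}
\label{as:1}
The graph $\mathcal{G}$ is connected, and $\bW$ has rank $d+1$.
\end{assumption}

Connectivity is part of their sampling scheme. The rank condition is implicit in their Assumption~1, which involves $(\bW^\top\bW)^{-1}$.

\begin{assumption}
\label{as:2}
There is a constant $\pi_*>0$ such that $\pi_t(x)\ge\pi_*$ for all $t$ and all $x\in\X$.
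\end{assumption}

This covers the uniform sampling of edges in \citet{li}, whose scheme they adopt.

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
\hat K\stackrel{P}{\longrightarrow}K_0
\qquad\text{and}\qquad
\hat\bl\stackrel{P}{\longrightarrow}\bl^0 .
\]
More precisely, there is a constant $C$ such that for all large $T$, with probability at least $1-C/\log T$,
\[
\hat K=K_0
\qquad\text{and}\qquad
|\hat\tau_k-\tau_k^0|\le C\log\log T\quad\text{for }1\le k\le K_0 .
\]
\end{thm}

The first assertion is Theorem~1 of \citet{han}. The second sharpens their Lemma~9, which bounds the location errors by $O_p(T^\delta)$ for every $\delta>0$.

The incoherence, eigenvalue and comparison count bounds in their Assumptions~1--3 are not needed. Although those bounds are written in terms of $n$, they do not allow $n$ to grow. Their Assumption~3 requires $nL_{\min,k}/t_k>c_p\log n$, where $t_k$ is the length of segment $k$ and $L_{\min,k}$ is its smallest number of comparisons on an edge. Connectivity gives $t_k\ge(n-1)L_{\min,k}$, so $\log n<2/c_p$.

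\section{Concluding Remarks}
\label{sec:conclusion}

This paper derived the consistency of the MDL estimator from one likelihood inequality, Lemma~\ref{lem:basic} below. The inequality holds for all parameter values simultaneously, so the fitted scores never have to be analyzed. The CARE structure matters only in showing that a change of parameter alters some winning probability. The same proof therefore applies to other identifiable models for independent observations with finitely many outcomes, each of positive probability.

Like the original theorem, the result concerns a fixed number of items and a minimum segment length proportional to $T$. The rate $\log\log T$ is a by-product and is not claimed to be optimal.

\appendix
\section{Proof and Technical Details}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $T$ is large. The letter $C$ denotes a constant that may change from line to line, but does not depend on $T$, the data or the candidate model. Put $u=\log\log T$ and $\epsilon=\epsilon_\lambda/2$. Every segment of an admissible model has length at least $\epsilon_\lambda T-1\ge\epsilon T$. There are finitely many true parameters, so Assumption~\ref{as:2} provides a constant $\rho>0$ with $p_t(x)\ge\rho$ for all $t$ and $x$.

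We quote one result, the maximal form of the inequality of \citet[Section~2]{hoeffding}. If $U_1,\dots,U_N$ are independent with values in $[0,1]$, then for every $v>0$,
\begin{equation}
\label{eq:hoeffding}
P\left(\max_{m\le N}\Big|\sum_{s=1}^m(U_s-EU_s)\Big|\ge\sqrt{Nv}\right)\le2e^{-2v}.
\end{equation}

\subsection{Lemmas}

Define the centered win counts $S_t\in\mathbb{R}^{\X}$, with $S_0=0$, and the total squared error of a model $\F$ by
\[
S_t(x)=\sum_{s=1}^t\big(\mathbf{1}\{X_s=x\}-p_s(x)\big),
\qquad
H(\F)=\sum_{t=1}^T\Big\|\sqrt{f_t}-\sqrt{f_t^0}\Big\|^2 .
\]

\begin{lemma}
\label{lem:counts}
With probability at least $1-C/\log T$,
\begin{equation}
\label{eq:event}
\|S_t-S_{\tau_k^0}\|^2\le2|\X|\,|t-\tau_k^0|\,u
\qquad\text{for all }0\le t\le T\text{ and }0\le k\le K_0+1 .
\end{equation}
\end{lemma}

\begin{proof}
For each $x$ and $k$, read the indicators $\mathbf{1}\{X_s=x\}$ forwards from $s=\tau_k^0+1$, and backwards from $s=\tau_k^0$, padding with zeros when the data run out. Apply (\ref{eq:hoeffding}) to each of these sequences, with $v=u$ and with every $N\in\{1,2,4,\dots\}$ below $2T$. This gives $O(\log T)$ exceptional events, each of probability at most $2/(\log T)^2$.

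Suppose that none of them occurs. For $t\ne\tau_k^0$, take the $N$ with $|t-\tau_k^0|\le N<2|t-\tau_k^0|$. Each coordinate of $S_t-S_{\tau_k^0}$ has square at most $Nu$, which gives (\ref{eq:event}).
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}
\label{lem:basic}
If (\ref{eq:event}) holds, then every admissible model $\F$ satisfies
\[
L_T(\F)-L_T(\F_0)\le Cu-\frac{\rho}{2}H(\F).
\]
\end{lemma}

\begin{proof}
Cut $(0,T]$ at the change points of both $\F$ and $\F_0$. This produces at most $M+K_0+1$ pieces. Each piece $(a,b]$, of length $m=b-a$, satisfies
\begin{equation}
\label{eq:piece}
\|S_b-S_a\|^2\le Cmu .
\end{equation}
If $a$ or $b$ is one of $\tau_0^0,\dots,\tau_{K_0+1}^0$, this is (\ref{eq:event}). Otherwise the piece is a whole segment of $\F$, so $m\ge\epsilon T$. Then (\ref{eq:event}) with $k=0$ gives $\|S_b-S_a\|^2\le8|\X|Tu\le8|\X|mu/\epsilon$.

On the piece, $f_t$ and $f_t^0$ are constant, say $f$ and $f^0$. Put $h=\sqrt{f/f^0}-1$. Since $f(i,j)+f(j,i)=1$, for each $t\in(a,b]$ we have
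\[
\sum_{x\in\X}p_t(x)\big(1+h(x)\big)^2=\sum_{x\in\X}\pi_t(x)f(x)=1 .
\]
Expanding the square gives $2\langle h,p_t\rangle=-\sum_xp_t(x)h(x)^2\le-\rho\|h\|^2$. Also $\log(f/f^0)=2\log(1+h)\le2h$. Therefore
\begin{align*}
\sum_{t=a+1}^b\log\frac{f(X_t)}{f^0(X_t)}
\le2\sum_{t=a+1}^bh(X_t)
&=2\langle h,S_b-S_a\rangle+2\sum_{t=a+1}^b\langle h,p_t\rangle\\
&\le2\|h\|\,\|S_b-S_a\|-\rho m\|h\|^2\\
&\le\frac{2\|S_b-S_a\|^2}{\rho m}-\frac{\rho m}{2}\|h\|^2 ,
\end{align*}
where the last step is the inequality of arithmetic and geometric means. The first term is at most $Cu$ by (\ref{eq:piece}). In the second, $\|h\|\ge\|\sqrt f-\sqrt{f^0}\|$ because $f^0\le1$. Summing over the pieces proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:counts}, we may assume (\ref{eq:event}). An admissible model has at most $M+1$ segments, all of length between $\epsilon T$ and $T$. Hence, uniformly over admissible models,
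\[
\MDL(\F)=\frac{n+d+1}{2}(K+1)\log T-(\log_2e)L_T(\F)+O(1).
\]
Since $\MDL(\hat\F)\le\MDL(\F_0)+1$ and $\log_2e>1$, Lemma~\ref{lem:basic} gives
\begin{equation}
\label{eq:key}
\frac{n+d+1}{2}(\hat K-K_0)\log T+\frac{\rho}{2}H(\hat\F)\le C\log\log T .
\end{equation}
For large $T$, this forces $\hat K\le K_0$ and $H(\hat\F)\le C\log T$. If $K_0=0$ we are done, so let $K_0\ge1$.

The smallest jump
\[
\Delta=\min_{1\le k\le K_0}\Big\|\sqrt{f_{\bxi_{k+1}^0}}-\sqrt{f_{\bxi_k^0}}\Big\|
\]
is positive, by the identifiability of the CARE model \citep{fan}, which we check directly. If $\bxi,\bxi'\in\Theta_n$ and $f_{\bxi}=f_{\bxi'}$, then their scores differ by a constant, because $\mathcal{G}$ is connected. Thus $\ba-\ba'=c\boldsymbol{1}-\bZ(\bb-\bb')$ for some $c$. This vector lies in the column space of $\bW$ and is orthogonal to it, so it is zero. As $\bW$ has full column rank, $\bxi=\bxi'$.

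For $1\le k\le K_0$, let $r_k$ be the distance from $\tau_k^0$ to the nearest of $\hat\tau_0,\dots,\hat\tau_{\hat K+1}$, truncated at $\lfloor\epsilon T\rfloor$. On the window $(\tau_k^0-r_k,\tau_k^0+r_k]$, the fitted probabilities equal a single vector $f$. The true ones equal $f_{\bxi_k^0}$ on the left half and $f_{\bxi_{k+1}^0}$ on the right half. Hence
\begin{equation}
\label{eq:miss}
H(\hat\F)\ge r_k\Big\|\sqrt f-\sqrt{f_{\bxi_k^0}}\Big\|^2+r_k\Big\|\sqrt f-\sqrt{f_{\bxi_{k+1}^0}}\Big\|^2\ge\frac{r_k\Delta^2}{2}.
\end{equation}
So $r_k\le C\log T$. For large $T$ the truncation is then inactive, and each $\tau_k^0$ has a point $\hat\tau_j$ at distance $r_k$. Because $\tau_0^0,\dots,\tau_{K_0+1}^0$ are at least $\epsilon T$ apart, these $K_0$ points are strictly increasing in $k$ and differ from $0$ and $T$. Together with $\hat K\le K_0$, this shows that $\hat K=K_0$ and $|\hat\tau_k-\tau_k^0|=r_k$.

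With $\hat K=K_0$, inequalities (\ref{eq:key}) and (\ref{eq:miss}) give $r_k\le C\log\log T$. Finally, $|\hat\lambda_k-\lambda_k^0|\le(r_k+1)/T\to0$.
\end{proof}

\end{document}
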